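# A Multivariate Weber Theorem for Systemic Risk Allocations and Their Estimation by Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal allocation of a multivariate shortfall risk measure (MSRM) can be estimated by a Robbins–Monro algorithm because it solves equations that are linear in the law of the losses. We ask which other allocation rules share this feature. We consider law-invariant, cash-additive rules for $d$ bounded losses that are continuous under bounded convergence in law. Such a rule is the unique root of $d$ moment equations, for all laws with a density, if and only if its level sets are convex under mixtures. If its total capital is also monotone and convex, this total is a shortfall risk measure for a family of loss functions spanning a space of dimension at most $d$. Every dimension from $1$ to $d$ occurs, but only $1$ and $d$ occur for symmetric rules. This extends Weber's theorem from one position to a system. Two further axioms single out the MSRMs with unique allocations, and for these we give a convergent algorithm that needs no Lagrange multiplier.

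## Introduction

Among the risk measures studied since Artzner et al. (1999), shortfall risk (Föllmer and Schied, 2002) has a special place. It is the root of an equation $E[l(X-m)]=0$. It can therefore be backtested by averaging, and estimated by a Robbins–Monro (RM) algorithm (Dunkel and Weber, 2010).

Weber (2006) proved a converse. Under a continuity condition, a law-invariant convex risk measure whose acceptance and rejection sets are stable under mixtures is a shortfall risk measure. Bellini and Bignozzi (2015), Ziegel (2016) and Delbaen et al. (2016) developed this into a description of the convex and coherent risk measures with convex level sets. These results explain why Expected Shortfall can be identified only together with an auxiliary quantity.

For a system of $d$ institutions, one needs a total capital and its allocation. One may aggregate the losses first (Chen et al., 2013) or allocate cash first (Biagini et al., 2019). The MSRM of Armenti et al. (2018) is of the second kind:
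$$R(X)=\inf\Big\{\sum_i m_i:\ E[l(X-m)]\le 0\Big\}.$$
Kaakaï, Matoussi and Tamtalini (2022) estimated its optimal allocation by applying an RM algorithm to the first order conditions, with the Lagrange multiplier as an additional variable. Ben Hammouda and Nguyen (2026) have since developed Fourier and quasi-Monte Carlo methods for it.

These works start from a given loss function. We study the reach of the RM approach itself, and assume no loss function, aggregation function or acceptance set. Our starting point is a law-invariant, cash-additive and continuous rule $M$ that assigns a vector of capitals to each bounded loss vector. We prove three results.

1. $M$ has convex level sets if and only if, for laws with a density, it is the unique root of $E[V(X-m)]=0$ for some $V:\mathbb R^d\to\mathbb R^d$. Every rule computed by a nondegenerate RM recursion whose state is the allocation is of this kind.
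2. If, in addition, $\sum_iM_i$ is monotone and convex, then $M$ is an optimal allocation under shortfall constraints spanning a space of dimension at most $d$.
3. Two further axioms reduce these constraints to one and make the optimum unique. We obtain an exact characterization of the MSRMs with unique allocations, together with a convergent recursion for them in $\mathbb R^d$.

One consequence is that no rule of our class with convex level sets can allocate the Expected Shortfall of the aggregate loss.

The scalar arguments of Weber (2006) and Steinwart et al. (2014) separate the laws with $M<0$ from those with $M>0$ by a hyperplane. For $d\ge2$, a level set does not have two sides. We replace separation by a topological argument: translates of one law form a sphere that cannot be contracted without meeting the level set.

Identification and elicitation of vector functionals were studied by Frongillo and Kash (2015) and Fissler and Ziegel (2016). Fissler et al. (2021) constructed identification functions for set-valued systemic risk measures from those of a scalar risk measure. To our knowledge, no earlier work derives the moment equations or the shortfall structure from convex level sets when $d\ge2$.

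Section 1 gives the setting. Section 2 contains the main results and their proofs, and Section 3 gives two examples. The classical tools that we use are stated in the Appendix.

## 1. About Multivariate Risk Allocations

Throughout, $X=(X_1,\dots,X_d)$ is a **bounded** vector of losses, and $\mathcal P$ is the set of compactly supported laws on $\mathbb R^d$. We say that $P_n\to P$ *boundedly* if the convergence is weak and all supports lie in one compact set. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. A vector $u$ is *zero-sum* if $\sum_i u_i=0$. The orthogonal projection onto the zero-sum vectors is denoted by $\Pi_0$.

**Definition 1.1.** A *loss function* is a nondecreasing convex function $l:\mathbb R^d\to\mathbb R$ such that $\inf l<0$ and $l(x)\ge\sum_ix_i-c$ for some constant $c$. For a family $\mathcal L$ of loss functions, set
$$R_{\mathcal L}(X)=\inf\Big\{\sum_im_i:\ E[l(X-m)]\le0\ \text{ for all } l\in\mathcal L\Big\}.$$
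A minimizer is called an *optimal allocation*. The case $\mathcal L=\{l\}$ is the MSRM.

**Definition 1.2.** An *allocation rule* is a map $M:\mathcal P\to\mathbb R^d$, also written $M(X)$, such that:

- $M(X+c)=M(X)+c$ for all $c\in\mathbb R^d$;
- $M(P_n)\to M(P)$ whenever $P_n\to P$ boundedly.

Its *total* is $R=\sum_iM_i$. It has *convex level sets* if $M(P)=M(Q)=m$ implies $M(tP+(1-t)Q)=m$ for all $t\in[0,1]$.

**Comment:** Convex level sets mean that an allocation which is right in each of two regimes remains right when the regime is drawn at random. Every rule that is the unique minimizer of an expected score has this property.

The following conditions on the total will be used only where stated.

**Assumption $(\mathcal A_R)$.**

i. $R(X)\le R(Y)$ whenever $X\le E[Y\mid X]$.

ii. $R(tP+(1-t)Q)\ge\min(R(P),R(Q))$ for all $t\in[0,1]$.

iii. $R(X+\varepsilon u)>R(X)$ if $u\ne0$ is zero-sum and $\varepsilon$ is a fair random sign independent of $X$.

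**Comment:** Condition i expresses risk aversion, and it holds whenever $R$ is monotone and convex. To recall the classical argument, take copies $Y_1,Y_2,\dots$ of $Y$ that are conditionally i.i.d. given $X$. Convexity gives $R(\frac1n\sum_{j\le n}Y_j)\le R(Y)$, and continuity then gives $R(E[Y\mid X])\le R(Y)$. Condition ii is Weber's requirement that a mixture of rejected positions be rejected. Condition iii says that random transfers between institutions have a cost.

Fix positive steps with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. For i.i.d. copies $(X^n)$ of $X$ and a compact convex set $K$, consider the projected recursion
$$m_{n+1}=\Pi_K\big[m_n+\gamma_nH(X^{n+1},m_n)\big].\tag{1.1}$$
A locally bounded Borel map $H:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is *nondegenerate* if, for some $\bar m$, the components of $H(\cdot,\bar m)$ are linearly independent modulo Lebesgue-null functions.

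**Definition 1.3.** A rule $M$ is *RM-computable* if there is one nondegenerate $H$ such that, for every $X$ with a bounded density:

- $h(m)=E[H(X,m)]$ is continuous;
- for some starting point and some $K$ containing $M(X)$ in its interior, (1.1) converges to $M(X)$ with positive probability.

Here the state is the allocation alone, and $H$ does not depend on $n$. With auxiliary variables one can compute other quantities, such as Expected Shortfall (Bardou et al., 2009).

## 2. Systemic Risk Allocations and Stochastic Algorithms

### 2.1 Main Results

The first theorem makes no assumption on the total.

**Theorem 2.1 (Moment equations).** *For an allocation rule $M$, the following are equivalent.*

*(a) $M$ has convex level sets.*

*(b) There is a nondegenerate $H$ with $E[H(X,M(X))]=0$ for every $X$ with a bounded density.*

*(c) There is a locally bounded Borel map $V:\mathbb R^d\to\mathbb R^d$, whose set $N$ of discontinuities is Lebesgue-null, such that*
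$$M(X)=m\iff E[V(X-m)]=0\qquad\text{whenever } P(X-m\in N)=0 .$$

*The map $V$ is unique up to null sets and multiplication by an invertible matrix. Every RM-computable rule satisfies (a)–(c).*

The uniqueness statement is a form of Osband's principle; compare Dimitriadis et al. (2024).

**Theorem 2.2 (Multivariate Weber theorem).** *Let $M$ be an allocation rule with convex level sets that satisfies $(\mathcal A_R)$-i. There is a family $\mathcal L$ of loss functions, spanning a space of dimension $k\le d$, with the following properties.*

1. *For every $X$, we have $R(X)=R_{\mathcal L}(X)$, the allocation $M(X)$ is optimal, and $E[l(X-M(X))]=0$ for all $l\in\mathcal L$. In particular, $R$ is convex.*
2. *Any family of loss functions for which $M(X)$ is always optimal spans a space of dimension at least $k$.*
3. *$k=1$ if and only if $(\mathcal A_R)$-ii holds. In that case $R$ is an MSRM.*

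We call $k$ the *order* of $M$.

**Corollary 2.3.** *Under the assumptions of Theorem 2.2, the following hold.*

1. *If $M(\pi X)=\pi M(X)$ for all coordinate permutations $\pi$, then $k\in\{1,d\}$. If $k=1$, then $R$ is the MSRM of a permutation invariant loss function. If $k=d$, then $M(X)$ is, for every $X$, the unique solution of $d$ equations $E[l_i(X-m)]=0$ with $l_i\in\mathcal L$.*
2. *If $R(X)=\rho(\sum_iX_i)$ for a law-invariant $\rho$, then $\rho$ is a univariate shortfall risk measure.*
3. *If $M(sX)=sM(X)$ for all $s>0$, then every $l\in\mathcal L$ is sublinear.*

Expected Shortfall at a level in $(0,1)$ is not a shortfall risk measure (Weber, 2006), so part 2 excludes it. Part 3 is the multivariate counterpart of the characterization of expectiles by Bellini and Bignozzi (2015) and Ziegel (2016).

For a loss function $l$, let $\nabla l$ denote its subgradient of least norm, and set
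$$V_l(x)=\Pi_0\nabla l(x)+l(x)\mathbf 1 .$$

**Theorem 2.4 (Almost sure convergence without a multiplier).** *Let $X$ be bounded, with a unique optimal allocation $m^*$ for the loss function $l$. Suppose that $m^*$ belongs to*
$$K=\{u+r\mathbf 1:\ u \text{ zero-sum},\ \|u\|\le A,\ |r|\le A\}.$$
*Then (1.1) with $H(x,m)=V_l(x-m)$ converges to $m^*$ almost surely, from any starting point in $K$.*

**Theorem 2.5 (Characterization of the MSRM).** *For a map $M:\mathcal P\to\mathbb R^d$, the following are equivalent.*

*(a) For some loss function $l$, $M(X)$ is the unique optimal allocation of every $X$.*

*(b) $M$ is an allocation rule with convex level sets that satisfies $(\mathcal A_R)$-i, ii and iii.*

*(c) $M$ is an RM-computable allocation rule that satisfies $(\mathcal A_R)$-i, ii and iii.*

**Remark 2.6.** For $k\ge2$, Theorem 2.2 is a representation theorem. We do not claim that every family of loss functions yields convex level sets, or that (1.1) converges for every rule of order $k\ge 2$.

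### 2.2 Proof of Theorem 2.1

Let $\mathcal B$ be the space of bounded, compactly supported measurable functions on $\mathbb R^d$, modulo null functions. Let $\mathcal B_K$ be the subspace of functions vanishing outside $K$, and let $\mathcal D$ be the set of nonzero nonnegative elements of $\mathcal B$. For $p\in\mathcal D$, we write $M(p)$ and $R(p)$ for the values at the law with density $p/\int p$. Put
$$L_a=\{p\in\mathcal D:\ M(p)=a\}.$$
A density or test function is called *smooth* if it is $C^\infty$ with compact support. Mollifying and then recentring shows that
$$\text{each } P \text{ with } M(P)=0 \text{ is a bounded limit of smooth probability densities in } L_0.\tag{2.1}$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A *probe* is a Lipschitz map $\sigma$ from $\mathbb B$ into a finite-dimensional subspace of $\mathcal B$, with values in $\mathcal D$, such that
$$\|M(\sigma(c))-c\|<\tfrac12\quad\text{for all } c\in\mathbb B .$$
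We use three facts about probes.

- *Probes exist.* Take a probability density $p_0\in L_0$, and a finite Lipschitz partition of unity $(\varphi_i)$ on $\mathbb B$ subordinate to balls of radius $\eta$ with centres $c_i$. Set $\sigma(c)=\sum_i\varphi_i(c)p_0(\cdot-c_i)$. By continuity of $M$ and compactness, $M(\sigma(c))\to c$ uniformly as $\eta\to0$.
- *Probes are stable.* Given $e_1,\dots,e_q\in\mathcal B$, the map $\sigma+\sum_i\theta_ie_i$ is a probe for small $\theta$, provided that its values are nonnegative. This also follows from continuity and compactness.
- *Every probe meets $L_a$ when $\|a\|\le\frac12$.* Apply Brouwer's theorem to $c\mapsto a+c-M(\sigma(c))$.

The first lemma does not assume convex level sets.

**Lemma 2.7.** *Let $\Lambda:\mathcal B\to\mathbb R^q$ be linear, onto, and zero on $L_0$. Then $q\le d$ and $\Lambda(\mathcal D)=\mathbb R^q$. If $q=d$, then $L_0=\mathcal D\cap\ker\Lambda$.*

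*Proof.* Fix a probe $\sigma$. Suppose that $w\cdot\Lambda\ge0$ on $\mathcal D$ for some $w\neq0$. Since $\mathcal D$ spans $\mathcal B$, we have $w\cdot\Lambda e>0$ for some $e\in\mathcal D$. For small $t>0$, the probe $\sigma+te$ then misses $L_0$, which is impossible. Hence the convex cone $\Lambda(\mathcal D)$ is all of $\mathbb R^q$.

Choose $e_1,\dots,e_q\in\mathcal D$ whose images form a basis, and put $\sigma_\theta=\sigma+\sum_i\theta_ie_i$. For small positive $\theta_i$, these maps are probes, and the vectors $\sum_i\theta_i\Lambda e_i$ fill an open set.

If $q>d$, the Lipschitz image $\Lambda\sigma(\mathbb B)$ is null in $\mathbb R^q$. Some $\Lambda\sigma_\theta$ therefore has no zero, although $\sigma_\theta$ meets $L_0$. Thus $q\le d$.

If $q=d$, the set $\Lambda\sigma(\partial\mathbb B)$ is null, so we can choose $\theta$ with $\Lambda\sigma_\theta\ne0$ on $\partial\mathbb B$. Suppose that $p\in\mathcal D$ satisfies $\Lambda p=0$ and $M(p)\ne0$. Consider
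$$(c,t)\mapsto M\big((1-t)\sigma_\theta(c)+tp\big),\qquad c\in\partial\mathbb B,\ t\in[0,1].$$
For $t<1$, the argument of $M$ is outside $\ker\Lambda$, hence outside $L_0$. At $t=1$ the value is $M(p)\neq0$. We have thus deformed $M\circ\sigma_\theta|_{\partial\mathbb B}$ to a constant within $\mathbb R^d\setminus\{0\}$. By the definition of a probe, this map is also homotopic to the inclusion of the sphere, a contradiction. ∎

**Lemma 2.8.** *If $M$ has convex level sets, then $S=\operatorname{span}L_0$ has finite codimension $j\ge d$ in $\mathcal B$.*

*Proof.* Each $L_a$ is now a convex cone. Write $S_a(K)=\operatorname{span}(L_a\cap\mathcal B_K)$.

*Step 1: a common support.* Let $\sigma$ be a probe with values in a finite-dimensional space $Z_0\subset\mathcal B_{K_0}$. If $K\supset K_0$ is compact and $e\in\mathcal D\cap\mathcal B_K$, then $\sigma(c)+te\in L_0$ for some $c$ and some $t>0$. Hence $\mathcal B_K=S_0(K)+Z_0$ and $\mathcal B=S+Z_0$. In particular,
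$$j=\dim Z_0-\dim(Z_0\cap S)<\infty .$$
The finite-dimensional space $Z_0\cap S$ lies in $S_0(K_1)$ for some compact $K_1\supset K_0$. So $S_0(K)$ has codimension $j$ in $\mathcal B_K$ for every compact $K\supset K_1$.

Fix a closed ball $K$ with $K-a\supset K_1$ for all $\|a\|\le\frac12$. By translation, $S_a(K)$ has codimension $j$ in $\mathcal B_K$ for all these $a$.

*Step 2: reduction to finite dimension.* Let $\chi_K$ be the indicator of $K$, and set
$$Z=Z_0+\mathbb R\chi_K,\qquad n=\dim Z,\qquad \Omega=\{p\in\mathcal B_K:\ \operatorname{ess\,inf}_Kp>0\}.$$
Fix $\epsilon>0$ such that $\sigma+\epsilon\chi_K$ is a probe. For any $e\in\mathcal B_K$, of either sign, $\sigma+\epsilon\chi_K+te$ is a probe with values in $\Omega$ when $t>0$ is small. Therefore
$$\mathcal B_K=(L_a\cap\Omega)+Z,\qquad\|a\|\le\tfrac12.\tag{2.2}$$

Put $C_a=L_a\cap\Omega\cap Z$. Let $z\in Z\cap S_a(K)$, and write $z=p-p'$ with $p,p'\in L_a\cap\mathcal B_K$. By (2.2), applied to $-p'$, there is $z'\in Z$ with $z'-p'\in L_a\cap\Omega$. Adding $p'$ or $p$ shows that both $z'$ and $z'+z$ lie in $C_a$.

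It follows that $\operatorname{span}C_a=Z\cap S_a(K)$. By (2.2) and Step 1, this space has dimension $n-j$. The convex cone $C_a$ has nonempty interior in it.

*Step 3: counting dimensions.* Identify $Z$ with $\mathbb R^n$. Choose compact sets $D_i\subset Z\cap\Omega$ such that every compact subset of the open set $Z\cap\Omega$ lies in one of them. For a coordinate projection $\pi:\mathbb R^n\to\mathbb R^{n-j}$, a closed ball $O\subset\mathbb R^{n-j}$ with rational centre and positive rational radius, and an index $i$, define
$$A(\pi,O,i)=\{a:\ \|a\|\le\tfrac12,\ O\subset\pi(C_a\cap D_i)\}.$$
These sets are closed, because $D_i$ is compact and $M$ is continuous. They cover the ball of radius $\frac12$, because for each $a$ some $\pi$ is bijective on $\operatorname{span}C_a$. By Baire's theorem, one of them contains an open ball.

For $a$ in that set, $\pi$ maps $\operatorname{span}C_a$ onto $\mathbb R^{n-j}$, and is therefore injective on it. So exactly one point $z(a)\in C_a\cap D_i$ projects to the centre of $O$. The map $a\mapsto z(a)$ has a closed graph and takes values in a compact set, so it is continuous. It is injective, since $M(z(a))=a$. Its values lie in one fibre of $\pi$, which has dimension $j$. Invariance of domain gives $j\ge d$. ∎

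**Lemma 2.9.** *If $\Lambda:\mathcal B\to\mathbb R^d$ is linear, onto, and zero on $L_0$, then $\Lambda e=\int Ve$ for a map $V$ as in Theorem 2.1(c).*

*Proof.* By Lemma 2.7, there are $e_i^\pm\in\mathcal D$ that $\Lambda$ maps to plus and minus the $i$th basis vector. Set $\kappa(y)=\sum_i(y_i^-e_i^++y_i^+e_i^-)$. This map is continuous and positively homogeneous, and $\Lambda\kappa(y)=-y$. By Lemma 2.7 again,
$$p+\kappa(\Lambda p)\in L_0\qquad\text{for all } p\in\mathcal D.\tag{2.3}$$

Let $p_n\in\mathcal D$ be probability densities with a common compact support, and let $y_n=\Lambda p_n$. Suppose that $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to y$. Dividing (2.3) by $\|y_n\|$ and passing to the limit gives $\kappa(y)\in L_0$. Then $y=0$, which is absurd. Thus $\Lambda$ is bounded for the $L^1$ norm on each $\mathcal B_K$, and $\Lambda e=\int Ve$ with $V\in L^\infty_{\rm loc}$.

If, moreover, $p_n\to p\in\mathcal D$ weakly, then every limit point $y$ of $(y_n)$ satisfies $p+\kappa(y)\in L_0$. Hence $\Lambda p_n\to\Lambda p$.

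Let $v$ be a component of $V$. Let $v^*(x)$ and $v_*(x)$ be the limits of its essential supremum and infimum over balls shrinking to $x$. These functions are upper and lower semicontinuous respectively, and $v_*\le v\le v^*$ a.e.

Partition a cube into dyadic cells of level $n$. Move the uniform mass of each cell to the subset where $v$ is within $1/n$ of its essential supremum on that cell. Do the same with the infimum. Both sequences of densities converge weakly to the uniform density, so their integrals against $v$ have the same limit. This gives $\int(v^*-v_*)=0$ on the cube. Replacing each component $v$ by $v^*$, we obtain a version of $V$ that is continuous outside a null set $N$.

Finally, let $P(N)=0$. If $M(P)=0$, then (2.1) gives $\int V\,dP=0$. If $\int V\,dP=0$, the mollifications $p_n$ of $P$ satisfy $\Lambda p_n\to0$, and (2.3) gives $M(P)=0$ in the limit. Translation gives the statement for every $m$. ∎

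*Proof of Theorem 2.1.* Under (a), Lemmas 2.7 and 2.8 show that $\mathcal B/S$ has dimension $d$. Lemma 2.9, applied to the quotient map, gives (c). It also gives (b), with $H(x,m)=V(x-m)$.

Under (b), apply Lemma 2.9 to $\Lambda e=\int H(x+\bar m,\bar m)e(x)\,dx$ to obtain (c). Under (c), the set $L_0$ is convex, and (a) follows from (2.1) and translation.

The bound $q\le d$ in Lemma 2.7 shows that
$$\mathcal V:=\Big\{v\in L^1_{\rm loc}:\ \int vp=0\ \text{ for all } p\in L_0\Big\}=\operatorname{span}(V_1,\dots,V_d).\tag{2.4}$$
Any other map satisfying (c) is therefore a matrix times $V$. This matrix is invertible, because $\Lambda(\mathcal D)=\mathbb R^d$.

Now let $M$ be RM-computable, and let $X$ have a bounded density. The martingale $\sum_n\gamma_n(H(X^{n+1},m_n)-h(m_n))$ is bounded in $L^2$, so it converges. On the event $m_n\to M(X)$, the projection is eventually inactive, so $\sum_n\gamma_nh(m_n)$ converges too. Since $h$ is continuous and $\sum_n\gamma_n=\infty$, we get $h(M(X))=0$, which is (b). ∎

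### 2.3 Proof of Theorem 2.2

From now on, $M$ has convex level sets. Since $\Lambda(\mathcal D)=\mathbb R^d$, every nonzero element of $\mathcal V$ takes both signs.

For smooth $p$, the map $h_p(m)=\int V(x)p(x+m)\,dx$ is $C^\infty$. Put $J(p)=-Dh_p(0)$. We call a smooth probability density $p\in L_0$ *regular* if $J(p)$ is invertible.

**Lemma 2.10.** *Let $G$ be a group of coordinate permutations that commute with $M$. Let $F$ and $\mathcal V^G$ be its fixed subspaces in $\mathbb R^d$ and in $\mathcal V$. Then $\dim\mathcal V^G=\dim F$. Moreover, each $P$ with $M(P)=0$ is a bounded limit of regular densities.*

*Proof.* Let $v=(v_1,\dots,v_q)$ be a basis of $\mathcal V^G$. If $p\in\mathcal D$ is invariant, then $M(p)\in F$. Averaging over $G$ shows that $M(p)$ is the only $c\in F$ with $\int v(x-c)p(x)\,dx=0$. In particular $q\ge1$, because $\mathbf 1\in F$.

Choose smooth invariant functions $p_0\in L_0$ and $e_1,\dots,e_q\in\mathcal D$ such that the vectors $\int ve_i$ form a basis of $\mathbb R^q$. Put $p_\theta=p_0+\sum_i\theta_ie_i$. For $c$ in a neighbourhood of $0$ in $F$, the equation $\int v(x-c)p_\theta(x)\,dx=0$ is an invertible linear system in $\theta$. Its solution $\theta=\Theta(c)$ is $C^\infty$.

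For small $\theta$ with positive entries, $\Theta^{-1}(\theta)$ is the single point $M(p_\theta)$. By Sard's theorem, one such $\theta$ is a regular value. Its preimage is a manifold of dimension $\dim F-q$. Hence $q=\dim F$, and $D\Theta$ is invertible at $M(p_\theta)$.

Take $G$ trivial. Differentiating the equation that defines $\Theta$ shows that $p_\theta$, once recentred and normalized, is a regular density $p^\circ$. For any smooth probability density $p\in L_0$, the determinant of $J((1-t)p+tp^\circ)$ is a nonzero polynomial in $t$. These mixtures are therefore regular for small $t>0$, and (2.1) completes the proof. ∎

For regular $p$, define
$$l_p=\mathbf 1^\intercal J(p)^{-1}V,\qquad \mathcal U=\operatorname{span}\{l_p:\ p\text{ regular}\}\subset\mathcal V,\qquad k=\dim\mathcal U .$$
Let $e$ be smooth, with $p+te\ge0$ for small $t>0$. The point $m_t=M(p+te)$ tends to $0$ and solves $h_p(m_t)+th_e(m_t)=0$. Hence $m_t=tJ(p)^{-1}\int Ve+o(t)$, and
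$$R(p+te)=t\int l_p\,e+o(t).\tag{2.5}$$
Thus $l_p$ is the influence function of $R$, in the sense of Hampel (1974).

**Lemma 2.11.** *Under $(\mathcal A_R)$-i, each $l_p$ agrees a.e. with a loss function, again denoted $l_p$. If $X$ has density $p$, then*
$$E[l_p(X-m)]\ge-\sum_im_i\qquad\text{for all } m.\tag{2.6}$$
*The functions $l_p$ with $p$ supported in a given cube $[-b,b]^d$ form a bounded subset of $\mathcal U$.*

*Proof.* Let $\phi$ be a smooth probability density, and put $\phi_x=\phi(\cdot-x)$. Suppose that $x\le\frac12(y+z)$. Couple the normalized laws $p+t\phi_x$ and $p+\frac t2(\phi_y+\phi_z)$ as follows. On the component $p$, the two vectors are equal. On the other component, they have the same noise of density $\phi$, and a fair coin chooses between $y$ and $z$. Assumption $(\mathcal A_R)$-i gives
$$R(p+t\phi_x)\le R\big(p+\tfrac t2(\phi_y+\phi_z)\big).$$
By (2.5), the continuous function $x\mapsto\int l_p\phi_x$ is nondecreasing and midpoint convex, hence convex.

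As $\phi$ shrinks to a point mass, these functions are locally uniformly bounded and converge to $l_p$ in $L^1_{\rm loc}$. A subsequence therefore converges locally uniformly to a convex nondecreasing version of $l_p$.

The convex function $m\mapsto E[l_p(X-m)]=\mathbf 1^\intercal J(p)^{-1}h_p(m)$ has value $0$ and gradient $-\mathbf 1$ at the origin. This proves (2.6). Taking $m=b\mathbf 1-x$ and using monotonicity, we get
$$l_p(x)\ge\sum_ix_i-db.\tag{2.7}$$
So $l_p$ is nonzero and takes negative values, and it is a loss function.

If these functions were unbounded in $\mathcal U$, we could divide (2.7) by their norms and pass to a limit. This would give a nonzero nonnegative element of $\mathcal V$, which is impossible. ∎

*Proof of Theorem 2.2.* We regard $\mathcal U$ as a finite-dimensional space of continuous functions. Let $\mathcal L$ be the set of loss functions in $\mathcal U$. It spans $\mathcal U$, and $1\le k\le d$.

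*Part 1.* By translation, assume that $M(X)=0$. By (2.1) and (2.4), $E[l(X)]=0$ for all $l\in\mathcal L$, so $0$ is feasible.

Take regular densities $p_n$ converging boundedly to the law of $X$. By Lemma 2.11, a subsequence of $(l_{p_n})$ converges in $\mathcal U$, hence locally uniformly. Its limit $l$ is convex and nondecreasing and satisfies (2.7), so $l\in\mathcal L$. Passing to the limit in (2.6), every feasible $m$ satisfies
$$0\ge E[l(X-m)]\ge-\sum_im_i .$$
Thus $0$ is optimal.

*Part 2.* Let $\mathcal L'$ be another such family. We may assume that its span has finite dimension. Choose an open ball $U$ such that restriction to $U$ is injective on $\mathcal U$. Choose also regular $p_1,\dots,p_k$ for which the $l_{p_i}$ form a basis of $\mathcal U$.

The image under $\Lambda$ of the smooth elements of $\mathcal D$ is convex and dense, so it equals $\mathbb R^d$. Hence $L_0$ contains a smooth density that is positive on $\bar U$. Mixing a small amount of it into each $p_i$ preserves regularity and linear independence. We may therefore assume that $p_i>0$ on $\bar U$.

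Let $e$ be smooth, supported in $U$, and orthogonal to $\mathcal L'$. For small $t$, the allocation $0$ satisfies the constraints $\mathcal L'$ under both $p_i+te$ and $p_i-te$. So $R(p_i\pm te)\le0$, and (2.5) gives $\int l_{p_i}e=0$. It follows that each $l_{p_i}$ agrees on $U$ with an element of $\operatorname{span}\mathcal L'$. This span has dimension at least $k$.

*Part 3.* If $k=1$, the elements of $\mathcal L$ are positive multiples of one loss function. An allocation that satisfies this single constraint for a mixture satisfies it for at least one of the two components. This gives $(\mathcal A_R)$-ii.

Conversely, assume $(\mathcal A_R)$-ii, and let $p,p'$ be regular. For zero-sum $u$, the density $q=p'(\cdot+u)$ has $R(q)=0$, so $R(p+tq)\ge0$. By (2.5),
$$\int l_p(x-u)\,p'(x)\,dx\ge0\qquad\text{for all zero-sum } u,\tag{2.8}$$
with equality at $u=0$. Differentiating at $u=0$ shows that $\mathbf 1^\intercal J(p)^{-1}J(p')$ is a multiple of $\mathbf 1^\intercal$. Hence $l_p$ is a multiple of $l_{p'}$, and $k=1$. ∎

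### 2.4 Proof of Corollary 2.3

*Part 1.* Let $d\ge2$. Permutations preserve $\mathcal V$ by (2.4), and they preserve $\mathcal U$ by (2.5). Lemma 2.10 gives $\dim\mathcal V^{\mathfrak S_d}=1$ and $\dim\mathcal V^{\mathfrak S_{d-1}}=2$. By Frobenius reciprocity, $\mathcal V$ contains the trivial and the standard representations once each. Since $\dim\mathcal V=d$, it is their direct sum.

Symmetrizing an element of $\mathcal L$ gives a permutation invariant loss function in $\mathcal U$. So $\mathcal U$ is either the invariant line or all of $\mathcal V$. In the second case, we may take the components of $V$ in $\mathcal L$. They are continuous, so Theorem 2.1(c) holds with $N=\emptyset$.

*Part 2.* For zero-sum $u$ and smooth $q\in\mathcal D$, the laws $p+tq$ and $p+tq(\cdot-u)$ give the same law to the aggregate loss. By (2.5), $l_p$ is invariant under zero-sum translations. Then (2.8) holds with equality, and $k=1$ as above. The loss function has the form $g(\sum_ix_i)$, so $\rho(Y)=\min\{r:\ E[g(Y-r)]\le0\}$.

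*Part 3.* Put $T_sv(x)=s\,v(x/s)$. These maps preserve $\mathcal V$. Consequently, if $X$ has a regular density $p$, the density $p_s$ of $sX$ is regular too. By (2.5), $l_{p_s}=T_sl_p$. Thus $(T_s)$ is a group of linear maps of $\mathcal U$.

Since $M(0)=0$, we have $l_p(0)=0$. By convexity, $T_sl_p(x)$ is monotone in $s$ and has a finite limit as $s\to\infty$. By the last statement of Lemma 2.11, it also has a finite limit as $s\to0$.

The operators $T_s$ therefore have limits $T_\infty$ and $T_0$. From $T_sT_{1/s}=I$, we see that $T_\infty$ is invertible. From $T_sT_\infty=T_\infty$, we get $T_s=I$. So every element of $\mathcal U$ is positively homogeneous, and the convex ones are sublinear. ∎

### 2.5 Proof of the almost sure convergence

*Proof of Theorem 2.4.* Write $m=m^*+u+r\mathbf 1$ with $u$ zero-sum, and put $f(u,r)=E[l(X-m)]$. This function is convex, and $f(0,0)=0$. Also, $f(0,r)<0$ for large $r$, because $X$ is bounded and $\inf l<0$.

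By the Kuhn–Tucker theorem, there is $\beta>0$ with
$$\Delta(u,r):=f(u,r)+\beta r\ge0 .$$
Uniqueness of $m^*$ gives $\Delta(u,0)>0$ for $u\ne0$. By convexity, there are constants $0<c\le\beta\le C$ such that
$$f(0,r)\le-cr\ \text{ on } [0,2A],\qquad |f(0,r)|\le C|r|\ \text{ on } [-2A,2A].$$

For $\delta>0$, let $a(r)$ equal $2C/\beta$ for $r\le-\delta$, equal $1$ at $r=0$, and equal $c/(2\beta)$ for $r\ge\delta$, with linear interpolation in between. Define
$$W(m)=\tfrac12\|u\|^2+\int_0^r(1-a(s))\,ds .$$
This function has a Lipschitz gradient, and
$$\tfrac12\|u\|^2+\tfrac12(|r|-\delta)\le W(m)\le\tfrac12\|u\|^2+\tfrac{2C}\beta|r| .\tag{2.9}$$
The projection $\Pi_K$ acts separately on $u$ and $r$. Since $m^*\in K$, it does not increase $W$.

Let $D(m)=\nabla W(m)\cdot E[V_l(X-m)]$. Convexity gives $u\cdot E[\nabla l(X-m)]\le f(0,r)-f(u,r)$. Hence, on $K$,
$$\begin{aligned}D(m)&\le f(0,r)-a(r)f(u,r)\\&=\big[f(0,r)+\beta r\,a(r)\big]-a(r)\Delta(u,r)\\&\le-\frac c2\Big(|r|+\frac{\Delta(u,r)}\beta\Big)+4C\delta .\end{aligned}$$
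For the last line, the square bracket is at most $-cr/2$ when $r\ge\delta$, at most $-C|r|$ when $r\le-\delta$, and at most $3C\delta$ otherwise.

The continuous function $|r|+\Delta/\beta$ vanishes only at $m^*$. Fix $\eta>0$, and let $U_\eta=\{\|u\|<\eta,\ |r|<\eta\}$. We can choose $\delta<\eta$ so that $D$ is bounded above by a negative constant on $K\setminus U_\eta$.

The increments $V_l(X^{n+1}-m_n)$ are bounded, so Taylor's formula gives
$$W(m_{n+1})\le W(m_n)+\gamma_nD(m_n)+\xi_n .$$
Here $\xi_n$ is the sum of $\gamma_n$ times a bounded martingale difference and a constant times $\gamma_n^2$. The series $\sum_n\xi_n$ therefore converges almost surely.

Since $\sum_n\gamma_n=\infty$, the sequence visits $U_\eta$ infinitely often. Summing the inequality from the most recent visit yields
$$\limsup_nW(m_n)\le\sup_{U_\eta}W\le\tfrac12\eta^2+\tfrac{2C}\beta\eta .$$
Use (2.9) and let $\eta\to0$ along a sequence to conclude that $m_n\to m^*$. ∎

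### 2.6 Proof of Theorem 2.5

Theorem 2.1 gives (c)⇒(b).

Assume (b). By Theorem 2.2, $M(X)$ is optimal for a single loss function $l$. If $m+u$ and $m-u$ were both optimal with $u\ne0$, then $u$ would be zero-sum and $m$ would be feasible for $X+\varepsilon u$. This contradicts $(\mathcal A_R)$-iii, and proves (a).

Assume (a), and write $f_X(m)=E[l(X-m)]$. Cash additivity is immediate.

For continuity, let the laws of $X_n$ converge boundedly to that of $X$, and put $m^*=M(X)$. Then $f_{X_n}\to f_X$ locally uniformly. As seen in Section 2.5, $f_X(m^*+r\mathbf 1)<0$ for $r>0$. So there are $r_n\to0$ such that $m^*+r_n\mathbf 1$ is feasible for $X_n$.

Suppose that $\|M(X_n)-m^*\|\ge\eta>0$ along a subsequence. The segment from $m^*+r_n\mathbf 1$ to $M(X_n)$ is feasible for $X_n$, and its points have total at most $R(X)+dr_n$. For large $n$, it contains a point at distance $\eta$ from $m^*$. A limit of these points is a second optimal allocation for $X$, a contradiction.

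Condition $(\mathcal A_R)$-i follows from Jensen's inequality. Condition ii follows as in part 3 of Theorem 2.2. For iii, suppose that $m=M(X+\varepsilon u)$ has total at most $R(X)$. Then $f_X(m+u)+f_X(m-u)\le0$. Neither term is negative, since otherwise a total below $R(X)$ would be feasible for $X$. So $m+u$ and $m-u$ are both optimal, and $u=0$.

Finally, let $H(x,m)=V_l(x-m)$. If $H$ were degenerate, we would have $al+u\cdot\nabla l=0$ a.e. for some scalar $a$ and zero-sum $u$, not both zero. Since $l\not\equiv0$, we would have $u\ne0$. Integration along lines would give $l(x+tu)=e^{-at}l(x)$, so every $M(X)+tu$ would be optimal. Thus $H$ is nondegenerate.

When $X$ has a density, $h$ is continuous, because translation is continuous in $L^1$. Theorem 2.4, with $A$ large enough, now gives (c). ∎

## 3. Examples

In both examples, $g(s)=s+s^+$. The root $\rho(Y)$ of $E[g(Y-r)]=0$ is the expectile of level $2/3$, a coherent risk measure.

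### 3.1 Toy example: every order occurs

Partition the institutions into $k$ groups, and put $S_I=\sum_{i\in I}X_i$ for each group $I$. Define
$$M_i(X)=E[X_i]+\frac{\rho(S_I)-E[S_I]}{|I|},\qquad i\in I .$$
The total $\sum_I\rho(S_I)$ is monotone and convex. The rule is identified by the $k$ functions $g(\sum_{i\in I}x_i)$, together with $d-k$ independent differences $x_i-x_j$ within groups. So it has convex level sets.

Every smooth probability density in $L_0$ is regular, and
$$l_p(x)=\sum_I\frac{g\big(\sum_{i\in I}x_i\big)}{1+P(S_I>0)} .$$
Taking the groups independent, we can vary the $k$ denominators separately. Thus $M$ has order $k$. In particular, the bound $d$ in Theorem 2.2 cannot be lowered.

### 3.2 Second example: a symmetric interacting rule of order $d$

Let $d\ge2$ and $\alpha>0$, and set
$$V_i(x)=g(x_i)+\alpha\,g\Big(\sum_jx_j\Big).$$
Each institution balances its own shortfall against that of the system. The map $V$ is the gradient of a strongly convex function. Hence $E[V(X-m)]=0$ defines an allocation rule with convex level sets. This rule commutes with permutations and is positively homogeneous.

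Suppose that $M(X)=0$. Put $a_i=1+P(X_i>0)$, $b=1+P(\sum_jX_j>0)$ and
$$w_i=\frac{1/a_i}{1+\alpha b\sum_j1/a_j}>0 .$$
The subgradient inequality gives $\sum_iw_iE[V_i(X-m)]\ge-\sum_im_i$. Therefore, for every $X$,
$$R(X)=\min\Big\{\sum_im_i:\ E[V_i(X-m)]\le0,\ i=1,\dots,d\Big\},$$
and $R$ is monotone and convex.

For a smooth probability density $p\in L_0$, the matrix $J(p)=\operatorname{diag}(a_i)+\alpha b\,\mathbf 1\mathbf 1^\intercal$ is invertible, and $l_p=\sum_iw_iV_i$. If the order were $1$, every $l_p$ would be permutation invariant, so we would always have $a_1=a_2$. By (2.1) and (2.4), the function $\chi_{\{x_1>0\}}-\chi_{\{x_2>0\}}$ would then agree a.e. with a continuous function, which is false.

By Corollary 2.3, the order is $d$. This coherent systemic risk measure has an allocation with convex level sets. It fails $(\mathcal A_R)$-ii by Theorem 2.2, so it is not an MSRM.

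## 4. Appendix

We used the following classical results.

**Topology** (Hatcher, 2002, Chapter 2). Every continuous map of $\mathbb B$ into itself has a fixed point. The inclusion $\partial\mathbb B\to\mathbb R^d\setminus\{0\}$ is not homotopic to a constant. A nonempty open subset of $\mathbb R^d$ admits no continuous injection into $\mathbb R^j$ when $j<d$.

**Baire's theorem.** If a closed ball of $\mathbb R^d$ is a countable union of closed sets, then one of these sets contains an open ball.

**Sard's theorem** (Milnor, 1965, §2). For a $C^\infty$ map from an open subset of $\mathbb R^n$ to $\mathbb R^q$, almost every value is regular. The preimage of a regular value is empty or a manifold of dimension $n-q$.

**Frobenius reciprocity** (Serre, 1977, §7.2). For $d\ge2$, the permutation representation of $\mathfrak S_d$ is induced from the trivial representation of $\mathfrak S_{d-1}$. It is the sum of the trivial representation and the standard one, which is absolutely irreducible of dimension $d-1$. Hence, in any finite-dimensional real representation of $\mathfrak S_d$, these two multiplicities add up to the dimension of the subspace fixed by $\mathfrak S_{d-1}$.
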